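# The limits of selective recomputation in mixed precision inference of wide random neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

El Arar, Filip, Mary, and Riccietti evaluate a neural network layer in low precision and then recompute selected inner products in high precision. We determine asymptotically how many must be recomputed by any algorithm that learns the weights only from the low precision partial sums and from the rows it recomputes. We consider layers of width $n$ with i.i.d. inputs, uniformly distributed weights, and Gaussian biases. Sums are recursive and rounded to nearest with unit roundoff $u$, and $\sigma=\sqrt n\,u$ is polynomially small in $n$. No model of the rounding errors is assumed.

The low precision pass has root mean square error of order $\sigma$. For tanh, no fixed fraction below one gains more than a constant factor. For ReLU, the algorithm of El Arar et al. has error $\Omega(\sigma^{3/2})$, whatever its tolerance and its high precision. An error $\sigma^p$ with $p>3/2$ requires the fraction of active neurons plus $(\gamma+o(1))\sigma\sqrt{(4p-6)\log(1/\sigma)}$, for an explicit $\gamma$, and a simple rule attains this. A similar formula governs the exact layer by layer evaluation of ReLU networks of fixed depth. Finally, for the binary label of a network with one hidden layer, the optimal fraction at any polynomially small failure probability tends to zero. We find its leading term for failure probabilities $\sigma^p$, $p>1$.

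## 1 Introduction

Most of the work in neural network inference consists of inner products, which become cheaper when accumulated in a narrow format. The resulting errors do not matter equally in all neurons, so it is natural to reserve high precision for a few of them.

El Arar, Filip, Mary, and Riccietti [1] derive such a strategy from a componentwise error bound. They evaluate a layer in low precision, estimate a condition number for each neuron, and recompute the neurons for which it exceeds a tolerance. In their experiments, recomputing at most a quarter of the inner products recovers the high precision test accuracy for ReLU, while the tradeoff for tanh is much less favorable. They notice that some positive ReLU arguments are computed as negative and are therefore never recomputed, and they expect these *false zeros* to be harmless. Budzinskiy et al. [2] extend the strategy to general compositions of functions.

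Related ideas appear in hardware design. PredictiveNet [3] and SeerNet [4] predict the zeros of ReLU in low precision, and [3] analyzes the resulting mean square error in fixed point. Precision gating [5] learns the threshold above which a neuron is refined. Repeating a computation when its result is too close to a decision boundary is the principle of arithmetic filters [6] and precision cascades [7]. These works study particular rules. We know of no lower bound showing what the best rule can achieve.

Such a bound needs a different kind of error analysis. Probabilistic analyses for random data [8, 9] give errors of order $\sigma=\sqrt n\,u$ for normalized inner products of length $n$, under statistical assumptions on the rounding errors. Beuzeville, Latz, and Higham [10] give conditions under which no ReLU argument changes sign. We must instead show that the errors cannot be predicted from what has been computed, even though round to nearest is deterministic. We prove that, given all the computed partial sums, the exact value is approximately Gaussian, down to polynomially small probabilities. The starting point is the rectangle argument of communication complexity [12], and the variance is a mean square form of Wilkinson's running error bound [11, sect. 3.3].

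Our results concern the random layers of Model 2.1, in which $\sigma$ is polynomially small. Algorithms may see every partial sum, recompute rows adaptively, and postprocess freely, but have no other access to the weights. Let $\alpha$ be the limiting fraction of neurons at which the activation has nonzero derivative.

- With a fixed recomputed fraction $\rho$, the least error is $(\sqrt{G(\rho)}+o(1))\sigma$ for an explicit function $G$, which is positive exactly when $\rho<\alpha$ (Theorem 4.1). For tanh, $\alpha=1$.
- For ReLU, false zeros keep the error of the algorithm of [1] above a constant times $\sigma^{3/2}$. Passing this barrier by a power of $\sigma$ costs a further fraction of order $\sigma\sqrt{\log(1/\sigma)}$. We find the exact constant and a rule that attains it (Theorem 4.3). We do the same for reproducing all activations of a network of fixed depth, layer by layer (Corollary 4.4).
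- For the binary label of a network with one hidden layer, a failure probability $\sigma^p$ with $p>1$ requires a *total* fraction of order $\sigma\sqrt{\log(1/\sigma)}$. The exact constant is proportional to $\int_0^1\sqrt G$ (Theorem 4.5).

Section 2 contains the error analysis, and section 3 the selection rule that it suggests. Section 4 proves the optimal tradeoffs. Section 5 discusses their scope.

## 2 Conditional error analysis

### 2.1 Setting, notations, and data model

A layer computes $h=\phi(v)$, where $v=Wx+b$ and $W\in\mathbb R^{n\times n}$. The activation $\phi$ is nonconstant, Lipschitz, and continuously differentiable outside a finite set. The arithmetic is binary, with unit roundoff $u$ and unbounded exponent range. We write $\mathrm{fl}$ for rounding to nearest with ties to even, and $\mathrm{ufp}(y)=2^{\lfloor\log_2|y|\rfloor}$, with $\mathrm{ufp}(0)=0$. All limits are taken as $n\to\infty$.

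**Model 2.1.** For a constant $K$, the number $\sigma=\sqrt n\,u$ satisfies $n^{-K}\le\sigma\le n^{-1/K}$. The following random variables are independent.

- The inputs $x_k$ have a common law, which may depend on $n$, such that
$$\mathbb E\exp(x_1^2/K)\le2,\qquad \mathbb P(0<|x_1|\le y)\le Ky\quad(y>0).$$
Moreover, $\mathbb P(x_1\ne0)\to\beta>0$ and $\mathbb Ex_1^2\to3q>0$.
- The weights are $w_{ik}=Q(g_{ik}/\sqrt n)$, with $g_{ik}$ uniform on $[-1,1]$. Either $Q=\mathrm{fl}$, so that the weights are stored in low precision as in [1], or $Q$ is the identity.
- The biases $b_i$ have a fixed Gaussian density $f$, of arbitrary mean.

The low precision pass uses a fused multiply–add:
$$\hat s_{i0}=0,\qquad \hat s_{ik}=\mathrm{fl}(\hat s_{i,k-1}+w_{ik}x_k),\qquad \hat v_i=\hat s_{in}+b_i.$$
Rounding the last addition would not change the sign of $\hat v_i$. The *trace* $\mathcal T$ consists of $x$, $b$, and all the $\hat s_{ik}$. It determines
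$$\delta_{ik}=u\,\mathrm{ufp}(\hat s_{ik})\mathbf 1_{x_k\ne0},\qquad r_i^2=\frac13\sum_{k=1}^n\delta_{ik}^2.\tag{2.1}$$

An *algorithm* is given $\mathcal T$. It then *opens* rows one at a time, adaptively and possibly at random. Opening a row reveals its weights, so that it can be recomputed in any precision, or exactly. The output $\hat h$ is any function of what has been seen. If $S$ is the set of opened rows, the *cost* and *error* of the algorithm are
$$\rho=\mathbb E|S|/n,\qquad \varepsilon=\big(\mathbb E\|\hat h-h\|_2^2/n\big)^{1/2}.$$
Each layer of Algorithm 3.1 of [1] is of this form.

Put $\lambda=\log n$, and let $\tilde O(\cdot)$ hide a fixed power of $\lambda$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The quantities whose moments we estimate are polynomially bounded in $n$, $\|x\|_\infty$, and $\|b\|_\infty$, so such complements contribute negligibly.

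We write $\bar\Phi$ for the standard Gaussian upper tail. Finally, $B$ is a Brownian motion with $\mathbb EB_1^2=q$, independent of the biases, and
$$R^2=\frac\beta3\int_0^1\mathrm{ufp}(B_s)^2\,ds.$$

### 2.2 Preliminaries

**Lemma 2.2.** *Given $\mathcal T$, the $g_{ik}$ are independent, and $g_{ik}$ is uniform on an interval determined by $(\hat s_{i,k-1},\hat s_{ik},x_k)$. Given everything that an algorithm has seen when it stops, the unopened rows still have this law.*

*Proof.* Fix $x$. The partial sums take prescribed values if and only if
$$\mathrm{fl}\big(\hat s_{i,k-1}+Q(g_{ik}/\sqrt n)x_k\big)=\hat s_{ik}\qquad\text{for all }i,k.$$
Each condition constrains a monotone function of a single variable. We are therefore conditioning a uniform law on a product of intervals.

For the second claim, fix the random choices of the algorithm. For each set $I$, the event $S=I$ then depends only on $\mathcal T$ and the rows in $I$. ∎

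We use the following consequence of Feller's extension of Cramér's theorem [13].

**Lemma 2.3.** *Let $X_1,\dots,X_m$ be independent and centered, with total variance $s^2$ and $|X_k|\le Ms$. Then $\mathbb P(\sum_kX_k>ys)/\bar\Phi(y)\to1$ uniformly as $M(1+|y|)^3\to0$.*

We also use two standard bounds for a martingale starting at zero with $n$ increments bounded by $M$. By Azuma's inequality, its absolute value stays below $\lambda M\sqrt n$ w.o.p. If its conditional variances sum to at most $s^2$, then by Freedman's inequality [14] its absolute value stays below $\lambda s+\lambda^2M$ w.o.p.

### 2.3 The analysis

We fix one row, drop its index, and study $e=v-\hat v$. Replacing $x_k$ by zero when $|x_k|>\lambda$ changes the input with negligible probability, so we assume $|x_k|\le\lambda$. Put $\omega=2\lambda/\sqrt n$ and
$$\zeta_k=\frac{g_kx_k}{\sqrt n},\quad \xi_k=w_kx_k,\quad s_k=\sum_{j\le k}\xi_j,\quad \Delta_k=\hat s_k-\hat s_{k-1},\quad e_k=\xi_k-\Delta_k.$$
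Then $e=\sum_ke_k$, and
$$|\xi_k|\le\omega,\qquad|\xi_k-\zeta_k|\le u\omega,\qquad|e_k|\le\min(\delta_k,|\xi_k|),\qquad|\Delta_k|\le2\omega.$$
Here $|e_k|\le|\xi_k|$ holds because $\hat s_{k-1}$ is a floating-point number.

Let $\mathcal F_k$ be generated by $(x_j,g_j)_{j\le k}$, and set
$$\mu_k=\mathbb E[e_k\mid\mathcal T],\qquad \nu_k=\operatorname{Var}(e_k\mid\mathcal T),\qquad d_k=\mathbb E[e_k\mid\mathcal F_{k-1}].$$
By Lemma 2.2, $\mu_k=\mathbb E[e_k\mid\mathcal F_{k-1},x_k,\hat s_k]$. Thus $\mu_k$ is $\mathcal F_k$-measurable and $\mathbb E[\mu_k\mid\mathcal F_{k-1}]=d_k$.

Let $H=\lambda^3$. Let $T$ be the first $k$ with $|\hat s_k|>H$, or $n$ if there is none. We first consider only steps $k\le T$, for which $\delta_k\le2uH$. Let $P=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$.

**One step.** Call step $k$ *regular* if either $x_k=0$, or both $\hat s_k\notin P$ and $|\Delta_k|+\delta_k\le|x_k|/\sqrt n$. In the first case $e_k=0$.

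In the second case, the numbers that round to $\hat s_k$ form an interval with endpoints $\hat s_k\pm\delta_k$. Given $\mathcal T$, the variable $\zeta_k-\Delta_k$ is therefore uniform on an interval $J$ with
$$\{z:|z|<\delta_k-u\omega\}\subset J\subset\{z:|z|\le\delta_k+u\omega\}.$$
Hence $e_k$ can be coupled within $O(u\omega)$ to a uniform variable on $[-\delta_k,\delta_k]$. Every regular step thus satisfies
$$\mu_k=O(u\omega),\qquad \nu_k=\delta_k^2/3+O(u^2H\omega).\tag{2.2}$$

An irregular step can occur in two ways. Either $|\zeta_k|>|x_k|/\sqrt n-5uH$, or $|\hat s_{k-1}+\zeta_k-z|\le u|z|+u\omega$ for some $z\in P$ with $|z|\le2H$. The points with $|z|\le u\omega$ account for a set of values of $\zeta_k$ of length $O(u\omega)$. The other $O(\lambda)$ points account for length $O(uH+\lambda u\omega)$. The total length is therefore $O(uH)$.

Given $\mathcal F_{k-1}$ and $x_k\neq0$, the density of $\zeta_k$ is at most $\sqrt n/(2|x_k|)$. Treating $0<|x_k|\le\sqrt\sigma$ separately gives
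$$\mathbb P(\text{step }k\text{ is irregular}\mid\mathcal F_{k-1})=O(H\sqrt\sigma).\tag{2.3}$$
Since $|\mu_k|\le2uH$ at every step, there is a constant $c\in(0,1/2)$ such that, for large $n$,
$$\mathbb E[\mu_k^2\mid\mathcal F_{k-1}]\le u^2n^{-2c},\qquad|d_k|\le un^{-c}.\tag{2.4}$$

**The drift.** Summing (2.4) over $n$ steps is too crude, but most of the $d_k$ vanish. Call step $k$ *critical* if $\operatorname{dist}(\hat s_{k-1},P)\le\omega$. At any other step, rounding takes place on an equally spaced grid through $\hat s_{k-1}$. Reflection about $\hat s_{k-1}$ preserves this grid and the parity of its points. So $e_k$ is an odd function of the symmetric variable $\xi_k$, and $d_k=0$.

Let $N$ be the number of critical steps $k\le T$. At each of them, $\hat s_{k-1}$ is within $2\omega$ of one of the $O(\lambda)$ points $z\in P$ with $z=0$ or $\omega\le|z|\le2H$. Fix such a $z$, and let $I_k$ be the indicator of $\{k\le T,\ |\hat s_{k-1}-z|\le2\omega\}$.

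We use a discrete form of Tanaka's formula. Take a convex $C^1$ function $\psi$ with $|\psi'|\le1$ and $\psi''=1/(4\omega)$ on $(z-4\omega,z+4\omega)$. For $k\le T$,
$$\frac{I_k\Delta_k^2}{8\omega}\le\psi(\hat s_k)-\psi(\hat s_{k-1})-\psi'(\hat s_{k-1})\Delta_k.$$
We have $\mathbb E[\Delta_k\mid\mathcal F_{k-1}]=-d_k$ and $\sum_{k\le T}|d_k|\le uN$. Summing and applying Azuma's inequality gives, w.o.p.,
$$\sum_kI_k\Delta_k^2\le8\omega\big(\tilde O(1)+uN\big).$$

On the other hand, $\mathbb E\xi_k^2=(q+o(1))/n$ and $|e_k|\le2uH=o(n^{-1/2})$. Hence $\mathbb E[\Delta_k^2\mid\mathcal F_{k-1}]\ge q/(2n)$, and Azuma's inequality gives, w.o.p.,
$$\sum_kI_k\Delta_k^2\ge\frac q{2n}\sum_kI_k-\tilde O(n^{-1/2}).$$
Combining these bounds and summing over $z$, we obtain $N\le\tilde O(\sqrt n)+\tilde O(\sigma)N$. Since $\sigma$ is polynomially small, w.o.p.
$$N=\tilde O(\sqrt n),\qquad\sum_{k\le T}|d_k|=\tilde O(\sigma n^{-c}).\tag{2.5}$$

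**The accumulated error.** By (2.5) and Azuma's inequality, $\max_{k\le T}|s_k-\hat s_k|=\tilde O(\sigma)$ and $\max_k|s_k|\le2\lambda^2$ w.o.p. Consequently, w.o.p.,
$$T=n,\qquad\max_k|\hat s_k|\le H,\qquad\max_k|s_k-\hat s_k|=\tilde O(\sigma).\tag{2.6}$$
We apply Freedman's inequality to $\sum_{k\le T}(\mu_k-d_k)$, using (2.4). Also, by (2.3) and Azuma's inequality, there are $\tilde O(n\sqrt\sigma+\sqrt n)$ irregular steps w.o.p. Together with (2.2) and (2.5), this shows that w.o.p.
$$\sum_k\mu_k=\tilde O(\sigma n^{-c}),\qquad\sum_k\nu_k=r^2+\tilde O(\sigma^2n^{-c}).\tag{2.7}$$
These sums are the mean and variance of $e$ given $\mathcal T$.

**The size of $r$.** By (2.6), $r\le\sigma\lambda^3$ w.o.p. For a lower bound, take $\lfloor\lambda^2\rfloor$ consecutive blocks of $m=\lfloor n/\lambda^2\rfloor$ steps. By symmetry and the invariance principle, the event that $|s_k|\ge1/\lambda$ throughout the second half of a block has probability bounded away from zero, whatever happened before that block. It therefore occurs in some block w.o.p.

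Every half block contains at least $\beta m/4$ nonzero inputs w.o.p. With (2.6), we find that $r^2$ is at least a constant times $u^2m/\lambda^2$. Thus $r\ge\sigma\lambda^{-3}$ w.o.p.

When these bounds hold, the $e_k-\mu_k$ are conditionally independent and bounded by $\tilde O(r/\sqrt n)$, so Lemma 2.3 applies. The errors in (2.7) move its argument by a polynomially small amount. For $|y|\le\lambda$, this changes $\bar\Phi(y)$ by a factor $1+o(1)$.

**The limit.** By the invariance principle and (2.6), the computed path $(\hat s_{\lfloor ns\rfloor})_{s\le1}$ converges in law to $B$. The exact increments of two different rows form i.i.d. pairs with uncorrelated components, so two rows have independent limits.

In
$$r^2/\sigma^2=\frac1{3n}\sum_k\mathrm{ufp}(\hat s_k)^2\mathbf 1_{x_k\ne0},$$
we may replace $\hat s_k$ by $\hat s_{k-1}$, since this affects only critical or irregular steps. Azuma's inequality then lets us replace the indicator by its mean. The functional $y\mapsto\int_0^1\mathrm{ufp}(y_s)^2ds$ is continuous at paths that spend zero time in $P$, and so almost surely at $B$. Hence $(\hat s_n,r/\sigma)$ converges in law to $(B_1,R)$.

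Finally, $r/\sigma\le1+\max_k|s_k|$ w.o.p. This maximum has bounded moments by the inequalities of Doob and Marcinkiewicz–Zygmund. The conditional tail estimate then bounds the moments of $e/\sigma$. We have proved the following result.

**Theorem 2.4.** *Under Model 2.1, each row has an event $\Omega$ of overwhelming probability, determined by $x$ and its partial sums, on which $|\hat s_n|\le\lambda^3$, $\sigma\lambda^{-3}\le r\le\sigma\lambda^3$, and, uniformly,*
$$\mathbb E[e\mid\mathcal T]=o(r),\qquad\operatorname{Var}(e\mid\mathcal T)=(1+o(1))r^2,$$
$$\mathbb P(\pm e>yr\mid\mathcal T)=(1+o(1))\bar\Phi(y)\qquad(0\le y\le\lambda).\tag{2.8}$$
*All moments of $r/\sigma$ and $e/\sigma$ are bounded. The pair $(\hat s_n,r/\sigma)$ converges in law to $(B_1,R)$, and the pairs of two different rows converge jointly to independent copies.*

### 2.4 Consequences for arbitrary algorithms

Let $V_i=\operatorname{Var}(h_i\mid\mathcal T)$. By Lemma 2.2, no postprocessing can reduce the conditional mean square error of an unopened row below $V_i$. Every algorithm therefore satisfies
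$$\varepsilon^2\ge\frac1n\mathbb E\sum_{i\notin S}V_i.\tag{2.9}$$
Since $\mathbf 1_{V_i\ge\theta}\le\mathbf 1_{i\in S}+\mathbf 1_{i\notin S}V_i/\theta$, it also satisfies
$$\rho\ge\mathbb P(V_1\ge\theta)-\varepsilon^2/\theta\qquad(\theta>0).\tag{2.10}$$

Let $Y=\phi'(B_1+b_1)^2R^2$, with quantile function $F_Y^{-1}$, and define
$$G(\rho)=\int_0^{1-\rho}F_Y^{-1}(s)\,ds,\qquad\alpha=\mathbb P\big(\phi'(B_1+b_1)\ne0\big).$$
The function $G$ is convex and nonincreasing. Since $R>0$ almost surely, $G(\rho)>0$ if and only if $\rho<\alpha$.

Define $G_n$ in the same way from the empirical law of the $V_i/\sigma^2$. Then $n\sigma^2G_n(k/n)$ is the sum of the $n-k$ smallest $V_i$.

**Corollary 2.5.** *Under Model 2.1, both $V_i$ and $\mathbb E[(h_i-\phi(\hat v_i))^2\mid\mathcal T]$ equal $\phi'(\hat v_i)^2r_i^2$ up to $o(\sigma^2)$ in $L^1$. Moreover, $\mathbb E\sup_\rho|G_n(\rho)-G(\rho)|\to0$.*

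*Proof.* The variable $\hat v$ is tight and has a bounded density. Hence $(\phi(v)-\phi(\hat v)-\phi'(\hat v)e)/\sigma\to0$ in probability. This ratio is $O(|e|/\sigma)$, so it also tends to zero in $L^2$. The first claim now follows from the conditional moments in Theorem 2.4.

The joint convergence of two rows and Chebyshev's inequality show that the empirical law of the $V_i/\sigma^2$ converges weakly, in probability, to the law of $Y$. Second moments are bounded, so the expected Wasserstein distance $W_1$ tends to zero. This is the $L^1$ distance between the quantile functions, and it bounds $\sup|G_n-G|$. ∎

## 3 A selection rule guided by the conditional error

### 3.1 Main principle

By (2.9), one should open the rows with the largest $V_i$. To first order this means ranking them by $|\phi'(\hat v_i)|r_i$. The first order approximation fails, however, when a ReLU argument lies a few multiples of $r_i$ below zero. The derivative then vanishes, and so does the condition number of [1], but $V_i$ does not. We therefore measure the variation of $\phi$ across a confidence interval for $v_i$.

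### 3.2 The algorithm

> **Algorithm A** (one layer).
>
> **Input:** $W$, $b$, $x$, a width $t>0$, and a tolerance $\tau\ge0$.
>
> 1. Run the low precision pass, obtaining $\hat v_i$ and $r_i$ from (2.1).
> 2. Compute $\kappa_i=|\phi(\hat v_i+tr_i)-\phi(\hat v_i-tr_i)|$.
> 3. If $\kappa_i>\tau$, open row $i$ and return $\phi(v_i)$. Otherwise return $\phi(\hat v_i)$.

For ReLU and $\tau=0$, this opens the rows with $\hat v_i>-tr_i$, except those with $r_i=0$, which are already exact.

**Remark 3.1.** Forming $r_i$ takes a second running sum. For ReLU one can avoid it by opening all rows with $\hat v_i>-\sigma\lambda^4$. By Theorem 2.4 the error is then negligible, and the cost exceeds the fraction of active neurons by $O(\sigma\lambda^4)$.

## 4 Optimal cost–accuracy tradeoffs

### 4.1 Recomputing a fixed fraction

**Theorem 4.1.** *Under Model 2.1, fix $\rho\in[0,1]$. The least error among algorithms of cost at most $\rho$ is*
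$$\big(\sqrt{G(\rho)}+o(1)\big)\sigma.$$
*It is attained by opening the $\lfloor\rho n\rfloor$ rows with the largest $\kappa_i$, for any $0<t\le\lambda$.*

*Proof.* By (2.9), Corollary 2.5, and Jensen's inequality,
$$\varepsilon^2/\sigma^2\ge\mathbb E\,G_n(|S|/n)\ge\mathbb E\,G(|S|/n)-o(1)\ge G(\rho)-o(1).$$
Conversely, $tr_i\to0$ in probability. The proof of Corollary 2.5 therefore also gives $(\kappa_i/2t)^2=\phi'(\hat v_i)^2r_i^2+o(\sigma^2)$ in $L^1$. So ranking by $\kappa_i$ instead of $V_i$ changes $\varepsilon^2$ by $o(\sigma^2)$. The same holds for returning $\phi(\hat v_i)$ instead of $\mathbb E[h_i\mid\mathcal T]$. Thus $\varepsilon^2/\sigma^2=\mathbb E\,G_n(\lfloor\rho n\rfloor/n)+o(1)$. ∎

For tanh we have $\alpha=1$, and selection is of little use even when $\rho$ is close to one. Indeed, $\tanh'(y)\ge\exp(-2|y|)$, and $R^2\ge(\beta/12)\int_0^1B_s^2ds$, which has all negative moments. Hence so does $Y$, and Hölder's inequality gives $G(\rho)\ge c_j(1-\rho)^{1+1/j}$ with $c_j>0$, for every $j\ge1$. Opening rows at random already gives $(1-\rho)G(0)$.

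**Remark 4.2.** Suppose that unopened rows keep the value $\phi(\hat v_i)$. Then an error $o(\sigma)$ requires cost at least $\alpha-o(1)$, even if $S$ is chosen with full knowledge of $W$ and $x$. To see this, apply the same proof to the squared errors $(h_i-\phi(\hat v_i))^2/\sigma^2$ themselves. By Lemma 2.2 and (2.8), their empirical law converges to that of $YZ^2$, with $Z$ an independent standard Gaussian. This covers the learned static configurations suggested in [1, sect. 5].

### 4.2 ReLU activations and the exponent 3/2

Let $\phi(y)=\max(y,0)$, and let $\rho^*(\varepsilon)$ be the infimum of the costs of algorithms with error at most $\varepsilon$. Put
$$\alpha_n=\mathbb P(v_1>0),\qquad\gamma=\mathbb E[Rf(-B_1)].$$
Note that $\alpha_n\to\alpha\in(0,1)$.

**Theorem 4.3.** *Under Model 2.1 with ReLU activations, the following hold.*

*(a) An algorithm that returns zero whenever $\hat v_i<0$ has*
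$$\varepsilon^2\ge\Big(\tfrac13\sqrt{2/\pi}\;\mathbb E[R^3f(-B_1)]+o(1)\Big)\sigma^3,$$
*with equality if all other components are exact. The bound applies to Algorithm 3.1 of [1] for every tolerance and every high precision.*

*(b) For fixed $1<p<3/2$, we have $\rho^*(\sigma^p)=\alpha_n-\sigma^{2p-2+o(1)}$.*

*(c) For fixed $p>3/2$,*
$$\rho^*(\sigma^p)=\alpha_n+(\gamma+o(1))\,\sigma t,\qquad t=\sqrt{(4p-6)\log(1/\sigma)}.$$
*Algorithm A with this $t$ and $\tau=0$ attains it.*

*Proof.* We use throughout that the bias is independent of $(\hat s_n,r,e)$ and that $f$ is bounded and Lipschitz.

(a) Integrating over the bias gives
$$\mathbb E[\phi(v)^2\mathbf 1_{\hat v<0}]=\mathbb E\int_0^{e_+}(e-z)^2f(-\hat s_n-z)\,dz=\tfrac13\mathbb E[e_+^3f(-\hat s_n)]+O(\sigma^4).$$
On $\Omega$, (2.8) gives $\mathbb E[e_+^3\mid\mathcal T]=(\sqrt{2/\pi}+o(1))r^3$. The limit in Theorem 2.4 proves the formula. The algorithm of [1] assigns condition number zero to a negative $\hat v_i$, so it returns zero there.

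For the other parts we need three estimates. First, $|\mathbb P(\hat v>0)-\alpha_n|\le\|f\|_\infty\mathbb E|e|=O(\sigma)$, and
$$\mathbb P(-yr<\hat v\le0)=y\,\mathbb E[rf(-\hat s_n)]+O(y^2\sigma^2).$$
Therefore, when $y\to\infty$ and $y\le\lambda$,
$$\mathbb P(\hat v>-yr)=\alpha_n+(\gamma+o(1))\sigma y.\tag{4.1}$$

Second, suppose that $\Omega$ holds, $0\le y\le\lambda-1$, and $\hat v\ge-yr$. The events $e\le0$ and $e>(y+1)r$ show that
$$\mathbb P\big(\phi(v)\le\phi(\hat v)\mid\mathcal T\big)\ge\tfrac13,\qquad\mathbb P\big(\phi(v)\ge\phi(\hat v)+r\mid\mathcal T\big)\ge\tfrac12\bar\Phi(y+1).\tag{4.2}$$
In particular, $V\ge r^2\bar\Phi(y+1)/6$.

Third, integrate (2.8) using $\bar\Phi(t+z)\le\bar\Phi(t)\exp(-tz)$. For fixed $j\ge1$, and $t\to\infty$ with $t=O(\sqrt\lambda)$, this gives
$$\mathbb E(e-tr)_+^j=o\big(\sigma^j\exp(-t^2/2)\big).\tag{4.3}$$

(b) By (4.2) with $y=0$, we have $V\ge\sigma^2\lambda^{-7}$ on $\Omega\cap\{\hat v>0\}$. Then (2.10) gives
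$$\rho\ge\alpha_n-O(\sigma)-\lambda^7\sigma^{2p-2}.$$
Conversely, open each row with $\hat v_i>0$ with probability $1-c'\sigma^{2p-2}$, and return $\phi(\hat v_i)$ for all unopened rows. By (a), $\varepsilon^2\le O(\sigma^3)+c'\sigma^{2p-2}\mathbb Ee^2$. This is at most $\sigma^{2p}$ for a small constant $c'$. The cost is $(\alpha_n+O(\sigma))(1-c'\sigma^{2p-2})$, and $\sigma=o(\sigma^{2p-2})$.

(c) Here $\exp(-t^2/2)=\sigma^{2p-3}$. Fix $\eta\in(0,1)$. On $\Omega\cap\{\hat v>-(1-\eta)tr\}$, (4.2) gives, for large $n$,
$$V\ge\sigma^{2+(1-\eta)^2(2p-3)+o(1)}\ge\sigma^{2p-1}.$$
Apply (2.10) with $\theta=\sigma^{2p-1}$, and then (4.1). Every algorithm with error at most $\sigma^p$ satisfies
$$\rho\ge\alpha_n+(1-\eta)(\gamma+o(1))\sigma t-\sigma.$$
Since $t\to\infty$ and $\eta$ is arbitrary, this is the lower bound.

The cost of Algorithm A is given by (4.1). Integrating over the bias as in (a) and using (4.3), we bound its error by
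$$\varepsilon^2\le\tfrac13\|f\|_\infty\,\mathbb E(e-tr)_+^3=o(\sigma^{2p}).\qquad∎$$

The algorithm of [1] also requantizes its outputs, which adds an error $O(u)$. By part (a), false zeros are the larger source of error whenever $u\gg n^{-3/2}$.

Part (a) also changes the natural baseline. Take $Q$ to be the identity, so that Model 2.1 describes the same weights in any precision. Uniform accumulation with a significand $3/2$ times as long has error $\Theta(\sqrt n\,u^{3/2})=o(\sigma^{3/2})$, so it is asymptotically more accurate than the algorithm of [1]. Suppose that such a format is available at $3/2$ times the low precision cost. In the cost model of [1, sect. 4], their algorithm costs $1+2\rho$ times as much as low precision. It is then outperformed as soon as $\rho\ge1/4$, rather than $1/2$.

### 4.3 Networks of fixed depth

Consider $L$ independent ReLU layers as in Model 2.1. The reference computation uses exact accumulation and requantization:
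$$h^{(0)}=x,\qquad h^{(\ell)}=\mathrm{fl}\big(\phi(W_\ell h^{(\ell-1)}+b^{(\ell)})\big).$$
A *layer by layer algorithm* runs the low precision pass of layer $\ell$ on its own $\hat h^{(\ell-1)}$, opens rows of $W_\ell$, and commits to $\hat h^{(\ell)}$ before proceeding. Let $\alpha_{\ell,n}=\mathbb P(h^{(\ell)}_1>0)$.

**Corollary 4.4.** *Fix $L$ and $p>1$, and put $t=\sqrt{2\log(n\sigma^{1-p})}$. There are constants $\gamma_\ell>0$ with the following property. A layer by layer algorithm that reproduces all the $h^{(\ell)}$ exactly with probability at least $1-\sigma^p$ has, in each layer $\ell$, cost at least*
$$\alpha_{\ell,n}+(\gamma_\ell+o(1))\sigma t.$$
*Algorithm A with $\tau=0$, followed by requantization, attains this in all layers simultaneously.*

*Proof.* We first check that the hidden inputs fit the model. Given $h^{(\ell-2)}$, the entries of $h^{(\ell-1)}$ are i.i.d. Suppose that $\|h^{(\ell-2)}\|_2^2\le Cn$. Their preactivations are then uniformly sub-Gaussian, with density at most $\|f\|_\infty$. So both inequalities on the input law in Model 2.1 hold with a fixed $K$. The Gaussian bias keeps the probability of a nonzero entry and the second moment bounded away from zero.

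By induction and Bernstein's inequality, the norm bound holds w.o.p. By induction, the central limit theorem, and the law of large numbers, the two parameters converge in probability to constants $\beta_\ell$ and $3q_\ell$. These define $\gamma_\ell$. Our one-layer estimates hold along every sequence of laws obeying the model. By passing to subsequences they hold uniformly over the laws just described, and so they can be averaged over $h^{(\ell-2)}$.

For the upper bound, run each layer on its reference input. By (4.3), the expected number of unopened rows with $v_i>0$ and $r_i>0$ is at most
$$n\|f\|_\infty\mathbb E(e-tr)_+=o\big(n\sigma\exp(-t^2/2)\big)=o(\sigma^p).$$
If no layer has such a row, the algorithm reproduces the reference computation. The cost follows from (4.1), since failures affect it by $o(\sigma)$.

For the lower bound, fix $\ell$ and $\eta\in(0,1)$. Call a row *uncertain* if, on the reference input, $\Omega$ holds and $-(1-\eta)tr<\hat v\le2\lambda^3$. By (4.1), the expected fraction of such rows is $\alpha_{\ell,n}+(1-\eta)(\gamma_\ell+o(1))\sigma t$.

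For an uncertain row, $r\gg u\lambda^3$, so the two events in (4.2) give different requantized outputs. If the row is unopened, any guess is wrong with conditional probability at least
$$\pi_0=\tfrac12\bar\Phi((1-\eta)t+1).$$
Let $k$ be the number of unopened uncertain rows. Condition on the earlier layers and on everything seen. If the input to layer $\ell$ is correct, Lemma 2.2 shows that the failure probability is at least $1-(1-\pi_0)^k\ge\frac12\min(1,k\pi_0)$.

Now $k\le(n+1/\pi_0)\min(1,k\pi_0)$, and the input is incorrect with probability at most $\sigma^p$. Since $1/\pi_0=o(n\sigma^{1-p})$, we obtain
$$\mathbb Ek\le2\sigma^p(n+1/\pi_0)+n\sigma^p=o(n\sigma).$$
Subtracting $\mathbb Ek/n$ from the fraction of uncertain rows and letting $\eta\to0$ completes the proof. ∎

### 4.4 Computing only the label

We return to one layer and a general activation. Let the label be the sign of
$$F=\frac1{\sqrt n}\sum_{i=1}^na_ih_i+b_0,$$
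where the $a_i$ are uniform random signs and $b_0$ has density $f$, all independent. The algorithm is given $a$ and $b_0$ as well as $\mathcal T$. Let $f_0$ be the density of $F$ at zero. It stays between two positive constants, because $F-b_0$ is tight.

**Theorem 4.5.** *Under Model 2.1, fix $p>1$. The least cost of returning the exact label with probability at least $1-\sigma^p$ is*
$$\Big(2f_0\int_0^1\sqrt{G(y)}\,dy+o(1)\Big)\sigma t,\qquad t=\sqrt{(2p-2)\log(1/\sigma)}.$$

*Proof.* Fix $\eta\in(0,1/2)$. Given $(\mathcal T,a,b_0)$, the variables $X_i=a_i(h_i-\mathbb E[h_i\mid\mathcal T])/\sqrt n$ are independent and centered. For a set $I$, write $X_I=\sum_{i\in I}X_i$ and $D_I^2=\sum_{i\in I}V_i/n$.

Suppose that $\Omega$ holds in every row, as it does w.o.p. By (2.8), each $X_i$ is $\tilde O(\sigma/\sqrt n)$ outside an event of negligible conditional probability. Truncating and recentering it changes probabilities and moments negligibly. Bernstein's inequality and Lemma 2.3 therefore give the following conditional estimates, uniformly in $I$ and for $1\le z\le\lambda$, up to negligible terms:
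$$\mathbb P\big(|X_I|>z(D_I+\eta\sigma)\big)\le2\exp(-z^2/2),\tag{4.4}$$
$$\mathbb P(\pm X_I>zD_I)=(1+o(1))\bar\Phi(z)\quad\text{if }D_I/\sigma\text{ is bounded away from zero}.\tag{4.5}$$
By Lemma 2.2, they apply to the set of unopened rows when an algorithm stops.

*Upper bound.* We use a sequential test in the manner of Wald [16]. Open the rows in order of decreasing $V_i$. After $k$ openings, let $F_k$ be the conditional mean of $F$. Its conditional standard deviation is $D_k=\sigma\sqrt{G_n(k/n)}$. Stop as soon as
$$|F_k|>z_k:=(1+\eta)t(D_k+\eta\sigma)$$
or $k=n$, and return the sign of $F_k$.

If $|F_0|>\lambda(D_0+\eta\sigma)$, we stop at once and fail with negligible probability. The opposite case has probability $O(\lambda\sigma)$. In that case (4.4) bounds the conditional failure probability by $2\sigma^{(1+\eta)^2(p-1)}$, up to a negligible term. The total failure probability is $o(\sigma^p)$.

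Both $F_k-b_0$ and $z_k$ are independent of $b_0$, and $\mathbb E(F-F_k)^2=O(\sigma^2)$. Integrating over $b_0$ gives
$$\rho\le\frac1n\sum_{k<n}\mathbb P(|F_k|\le z_k)=\frac2n\sum_{k<n}\mathbb E[z_kf(b_0-F)]+O(t^2\sigma^2).$$
Since $\mathbb Ef(b_0-F)=f_0$, Corollary 2.5 shows that the right side equals
$$2(1+\eta)\Big(f_0\int_0^1\sqrt G+f_0\eta+o(1)\Big)\sigma t.$$

*Lower bound.* Fix $y\in(0,\alpha)$ and put $D=\sigma\sqrt{G(y)}$. With probability tending to one, $\Omega$ holds in every row, $G_n(y)\ge(1-\eta)G(y)$, and $G_n(0)\le G(0)+1$. This event is independent of $b_0$. Let $A$ be its intersection with $\{|F_0|\le(1-2\eta)tD\}$. Then
$$\mathbb P(A)=\big(2(1-2\eta)f_0+o(1)\big)tD.$$

Consider any algorithm with failure probability at most $\sigma^p$, and let $F_*$ be the conditional mean of $F$ when it stops. Given $(\mathcal T,a,b_0)$, the second moment of $F_*-F_0$ is at most $\sigma^2G_n(0)$. By Chebyshev's inequality, the part of $A$ on which $|F_*-F_0|>\eta tD$ has probability $O(\mathbb P(A)/t^2)$.

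Let $A'$ be the part of $A$ on which $|F_*-F_0|\le\eta tD$ and $|S|\le yn$. On $A'$ we have $|F_*|\le(1-\eta)tD$, while the unopened rows contribute a standard deviation of at least $\sqrt{1-\eta}\,D$. By (4.5), each label has conditional probability at least
$$(1-o(1))\bar\Phi\big(\sqrt{1-\eta}\,t\big)=\sigma^{(1-\eta)(p-1)+o(1)}.$$
The bound on the failure probability forces $\mathbb P(A')\le\sigma^{1+\eta(p-1)+o(1)}=o(\sigma)$. Hence
$$\mathbb P(|S|>yn)\ge\big(2(1-2\eta)f_0\sqrt{G(y)}-o(1)\big)\sigma t.$$
Since $\rho=\int_0^1\mathbb P(|S|>yn)\,dy$, Fatou's lemma gives the lower bound with the factor $1-2\eta$. Letting $\eta\to0$ in both bounds completes the proof. ∎

For a cascade that recomputes either nothing or everything, as in [7], the same calculation gives $\sqrt{G(0)}$ in place of the integral. Convexity gives $G(y)\le(1-y/\alpha)G(0)$ for $y\le\alpha$. Selecting individual rows therefore reduces the asymptotic cost to at most $2\alpha/3$ times that of the cascade.

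**Remark 4.6.** The vanishing cost depends on looking at the output layer. Suppose that $\hat h$ is computed without seeing $a$ or $b_0$, as in [1], at cost at most a fixed $\rho<\alpha$, and that the label is then computed from $\hat h$. For $y\in(\rho,\alpha)$, we have $|S|\le yn$ with probability at least $1-\rho/y$. By (4.5), the exact and computed scores then differ by $\Omega(\sigma)$ with probability bounded away from zero. Since $F-b_0$ is tight, the independent shift $b_0$ separates their signs with probability $\Omega(\sigma)$. Recomputing nothing already gives a failure probability $O(\sigma)$.

## 5 Conclusion: scope, limitations, and open questions

On the random layers of Model 2.1, the room for improving on [1] depends on the activation and on the quantity required. For tanh activations, no fixed recomputed fraction below one changes the order of the error. For ReLU activations, the algorithm of [1] stops at $\sigma^{3/2}$, and a vanishing additional fraction, determined here to leading order, reaches any higher power of $\sigma$. When only the label of a network with one hidden layer is needed, the whole recomputed fraction can vanish.

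These results have several limitations.

- They are asymptotic and concern random weights. The experiments of [1] use trained networks with $\sqrt n\,u$ of order one, and measure test accuracy. Our theorems agree with the contrast observed there between ReLU and tanh, but do not predict those measurements.
- The low precision pass is recursive summation without overflow or underflow. Blocked or compensated summation [15] changes that pass and is not subject to our lower bounds.
- We count only recomputed rows. In particular, the optimal algorithm in Theorem 4.5 uses exact conditional moments, and we make no claim about the cost of obtaining them.

Two questions remain open.

- What is the optimal cost of the label of a deep network when earlier layers may be revisited?
- How much can be saved by refining rows through several precisions, each chosen after seeing the previous result?
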